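\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\Pr{{\mathbb P}}
\def\expect{{\mathbb E}}
\def\eqdef{\triangleq}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Stability Theorem for Finite Population ALOHA with Variable Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ALOHA can have zero throughput with only finitely many users if its
packets vary in size. Consider $M\ge2$ users with single-packet
buffers, exponential packet generation and backoff times of rates
$\lambda$ and $\nu$, and transmissions that stop as soon as they
collide. For packet sizes $L$ whose tail decays at exponential rate
$\mu$, Jelenkovi\'c and Tan showed that the throughput is positive if
$\mu>(M-1)\nu$, and zero if $\mu<(M-1)\nu$ and $\lambda\ge\nu$. Their
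proof goes through power law estimates for the delays. We prove the
whole theorem by charging the elapsed time to individual packets and
applying the strong law of large numbers. The only calculation is the
mean of a geometric sum. The same argument gives explicit throughput
bounds, and shows that for $\lambda\ge\nu$ and any packet size
distribution the throughput is positive if and only if
$\expect[e^{(M-1)\nu L}]<\infty$.
\end{abstract}

\begin{IEEEkeywords}
ALOHA, medium access control, retransmissions, stability, throughput.
\end{IEEEkeywords}

\section{Introduction}

ALOHA \cite{Abr70} lets several users share one channel without any
coordination. A user sends a packet as soon as it has one. If two
transmissions overlap, both fail, and each of the two users tries
again after a random backoff. A packet keeps its size from one attempt
to the next, so a long packet is likely to collide many times.

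The classical analyses of ALOHA with variable packets treat its delay
and throughput, e.g., see \cite{Fer77,BB80}. Jelenkovi\'c and Tan
\cite{JT07,JT09} found that, in a finite population, packets with
exponential tails cause power law delays. From this they derived the
stability theorem \cite[Theorem~III.1]{JT09}, restated below as
Theorem~\ref{thm:stability}. Informally, with $M$ users, packet
generation rate $\lambda$, backoff rate $\nu$ and
$\Pr[L>x]\approx e^{-\mu x}$, the throughput is positive when
$\mu>(M-1)\nu$, and it is zero when $\mu<(M-1)\nu$ and
$\lambda\ge\nu$. Their proof, the only earlier one that we know of,
has four parts. It bounds each user's retransmission count and delay
between two power laws (Proposition~II.1 there), bounds the tail of the
number of events until all users are backlogged (Lemma~II.1), deduces a
power law bound for the time between departures (Proposition~III.1),
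and compares the departures with renewal processes (Corollary~III.2).

In this paper we prove the theorem without estimating any delay
distribution. The main obstacle is that the collision rate depends on
the state of the system. In particular, if $\lambda>\nu$, then empty
users interfere more than backlogged ones, and yet $\lambda$ does not
appear in the condition for positive throughput. Our observation is
that the time during which some user is empty needs no analysis at
all. It is covered by the waiting times for new packets, which cost
$1/\lambda$ per packet on average, however many collisions occur
meanwhile. During the remaining time, every transmission is
interrupted at the constant rate $(M-1)\nu$, and we charge each attempt
to the packet being sent. The charges are bounded by i.i.d.\ variables,
one per packet, so the law of large numbers applies.

Some of the ingredients are known. From \cite{JT09} we take the fact
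that the interruption rate equals $(M-1)\nu$ when the other users are
backlogged, and is never smaller when $\lambda\ge\nu$. Our proof of zero
throughput is this comparison, made with means in place of tails. A
packet facing a constant interruption rate is an instance of the
restart model \cite{AFLRS,JT07b}. For jobs served one at a time,
Jelenkovi\'c and Skiani \cite[Section~3.2]{JS14} obtain a stability
condition from the mean restart time, and Sodre \cite{Sod18} gives each
job its own sequence of failure times and applies the ergodic theorem,
with truncation when the mean is infinite. Reading such sequences in an
adaptive order is a standard device, e.g., see the reward-stack model
in \cite[Section~4.6]{LS20}. Our contribution is the pathwise
accounting, chiefly inequality (\ref{eq:cover}), that reduces ALOHA to
these ingredients.

The paper is organized as follows. Section~\ref{s:model} describes the
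model and assigns a cost to each packet. Section~\ref{s:stability}
proves the throughput bounds and the stability theorem.
Section~\ref{s:conclusion} concludes, and Section~\ref{s:lemma}
contains the routine verification of our construction.

\section{Finite Population ALOHA with Variable Size Packets}
\label{s:model}

In this section we recall the model of \cite{JT09} and generate it in a
way that attaches the randomness to the packets. We write
$x\wedge y=\min(x,y)$ and
\[
  a\eqdef(M-1)\nu .
\]

\subsection{Model Description}

A channel of unit capacity serves $M\ge2$ users, each with room for one
packet. An \emph{empty} user generates a packet after an exponential
time of rate $\lambda>0$ and starts sending it at once. Packet sizes
are i.i.d.\ copies of a finite random variable $L\ge0$. A transmission
that overlaps no other is successful: the packet \emph{departs} and its
user becomes empty. If a user makes an attempt while another is
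transmitting, both stop at that instant and become \emph{backlogged}
(cf.\ \cite[Eq.~(14)]{JT09}). A backlogged user tries to send the same
packet again after an exponential time of rate $\nu>0$. All sizes and
waiting times are independent.

At time $0$ the channel is idle, and each user is either empty or
backlogged with a packet of arbitrary fixed size. This loses no
generality, since we can condition on the initial state and wait for a
transmission in progress to end. Let $N(t)$ be the number of departures
in $(0,t]$. As in \cite{JT09}, the throughput is \emph{positive} if
$\varliminf_{t\to\infty}N(t)/t>0$ almost surely (a.s.), and \emph{zero}
if $N(t)/t\to0$ a.s.

The \emph{current packet} of a user is the one it holds or, if it is
empty, the one it will generate next. Number the current packets at
time $0$ by $1,\dots,M$, and give the number $M+m$ to the packet that
becomes current at the $m$th departure. Thus the packets numbered by
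time $t$ are $1,\dots,N(t)+M$, and all but $M$ of them have departed.
Let $L_j$ be the size of packet $j$, and let $X_j$ be the length of the
empty period that ends with its generation ($X_j=0$ for a packet held
at time $0$). By the definition of the model, $\{X_j\}_{j>M}$ are
i.i.d.\ with mean $1/\lambda$.

\subsection{Rounds and Packet Costs}\label{ss:rounds}

Collisions and departures cut the time axis into \emph{rounds}. Each
round consists of an idle period followed by one transmission, whose
user we call the \emph{sender}. At the start of a round, let
$r_i=\lambda$ if user $i$ is empty and $r_i=\nu$ otherwise, and put
$r=\sum_i r_i$. By the memoryless property, the round runs as follows.

User $s$ is the sender with probability $r_s/r$, and it starts after an
idle time $\xi/r$. The other users have total rate $q=r-r_s$. The first
of them is due to attempt after a further time $\eta/q$, and it is user
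$i\ne s$ with probability $r_i/q$. Here $\xi$ and $\eta$ are
exponential with mean $1$, and are independent of each other, of the two
chosen users, of the earlier rounds and of the packet sizes. If the
sender's packet is $j$, then the round ends in a departure if and only
if $\eta>qL_j$, and its duration is
\begin{equation}\label{eq:duration}
  \frac{\xi}{r}+\frac{\eta\wedge qL_j}{q}.
\end{equation}
Since $r\le M\max(\lambda,\nu)$, the idle times a.s.\ have infinite
sum, so the rounds cover the whole time axis. Call a round \emph{full}
if all users other than the sender are backlogged at its start. In a
full round $q=a$.

Now give each packet $j$, in advance, a list of pairs
$(\xi_{jk},\eta_{jk})$, $k\ge1$. All entries are exponential with mean
$1$, independent of one another and of the sizes. We use the lists to
supply the pairs $(\xi,\eta)$ in one of two ways.
\begin{itemize}
\item \emph{Rule F.} The $k$th full round whose sender's packet is $j$
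uses $(\xi_{jk},\eta_{jk})$. Rounds that are not full use the
successive pairs of an independent spare list.
\item \emph{Rule A.} The $k$th round, full or not, whose sender's
packet is $j$ uses $(\xi_{jk},\eta_{jk})$.
\end{itemize}

\begin{lemma}\label{lem:lists}
Each rule generates a process with the law of the ALOHA model.
\end{lemma}

The reason is that every round takes an unused pair, selected without
looking at its value. The \textbf{proof} is written out in
Section~\ref{s:lemma}.

Define the \emph{cost} $W_j$ of packet $j$ by
\begin{align*}
  G_j&\eqdef\min\{k\ge1:\eta_{jk}>aL_j\},\\
  W_j&\eqdef\sum_{k=1}^{G_j}\left(\xi_{jk}+\eta_{jk}\wedge aL_j\right).
\end{align*}
The cost depends only on the size and the list of the packet, so
$\{W_j\}_{j>M}$ are i.i.d. Given $L_j$, the variable $G_j$ is geometric
with mean $e^{aL_j}$; in particular, every $W_j$ is a.s.\ finite.
Moreover, $\{G_j\ge k\}$ does not depend on the $k$th pair, whence
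\begin{align*}
  \expect[W_j\mid L_j]
  &=\sum_{k\ge1}\Pr[G_j\ge k\mid L_j]\left(2-e^{-aL_j}\right)\\
  &=2e^{aL_j}-1 .
\end{align*}
Thus, for $j>M$, the mean cost is
\begin{equation}\label{eq:w}
  w\eqdef 2\,\expect\left[e^{aL}\right]-1\in[1,\infty].
\end{equation}

\section{Stability}\label{s:stability}

We first bound the throughput in terms of $w$, with the convention
$1/\infty=0$. The stability theorem then follows by checking when $w$
is finite.

\begin{proposition}\label{prop:bounds}
For any distribution of $L$ and all $\lambda,\nu>0$,
\begin{equation}\label{eq:lower}
  \varliminf_{t\to\infty}\frac{N(t)}{t}\ge
  \frac{1}{1/\lambda+w/a}\quad\text{a.s.}
\end{equation}
If $\lambda\ge\nu$, then also
\begin{equation}\label{eq:upper}
  \varlimsup_{t\to\infty}\frac{N(t)}{t}\le
  \frac{M\lambda}{w}\quad\text{a.s.}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Both statements concern only the law of the process, so by
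Lemma~\ref{lem:lists} we may use a different rule for each.

For the \emph{lower bound}, use Rule F. A full round of packet $j$ has
$r\ge q=a$. Hence it is successful if $\eta>aL_j$, and by
(\ref{eq:duration}) it lasts at most $(\xi+\eta\wedge aL_j)/a$.
Therefore packet $j$ has at most $G_j$ full rounds, of total duration
at most $W_j/a$.

In a round that is not full, some user other than the sender is empty
at the start. This user stays empty until the round ends, because an
attempt by it would end the round. So the round lies within the empty
period of that user's current packet.

The rounds that start before time $t$ are disjoint, cover $(0,t]$, and
start with current packets numbered at most $N(t)+M$. Adding up the two
kinds of rounds gives
\begin{equation}\label{eq:cover}
  t\le\sum_{j=1}^{N(t)+M}\left(X_j+\frac{W_j}{a}\right).
\end{equation}
Every term is a.s.\ finite, so $N(t)\to\infty$ a.s. Divide
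(\ref{eq:cover}) by $N(t)$ and apply the strong law of large numbers to
$\{X_j\}$ and $\{W_j\}$ separately; the first $M$ terms do not affect
the limits. We obtain $\varlimsup t/N(t)\le1/\lambda+w/a$, which is
(\ref{eq:lower}).

For the \emph{upper bound}, use Rule A. Since $\lambda\ge\nu$, every
round has $a\le q\le r\le M\lambda$. Hence a round of packet $j$ can be
successful only if $\eta>aL_j$, and by (\ref{eq:duration}) it lasts at
least $(\xi+\eta\wedge aL_j)/(M\lambda)$. Therefore a packet $j$ that
has departed has had at least $G_j$ rounds, of total duration at least
$W_j/(M\lambda)$. All but $M$ of the first $N(t)+M$ packets have
departed by time $t$, so for every integer $K\ge1$,
\[
  M\lambda t\ge\sum_{j=1}^{N(t)+M}(W_j\wedge K)-MK .
\]
Dividing by $N(t)\to\infty$ and using the strong law gives
$\varliminf M\lambda t/N(t)\ge\expect[W_{M+1}\wedge K]$ a.s. The right
side increases to $w$ as $K\to\infty$, which proves (\ref{eq:upper}).
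\end{IEEEproof}

We can now prove Theorem~III.1 of \cite{JT09}.

\begin{theorem}\label{thm:stability}
Suppose that, for some $\mu>0$,
\begin{equation}\label{eq:tail}
  \lim_{x\to\infty}\frac{\log\Pr[L>x]}{x}=-\mu .
\end{equation}
If $\mu>(M-1)\nu$, then the throughput is positive for every
$\lambda>0$. If $\mu<(M-1)\nu$ and $\lambda\ge\nu$, then the throughput
is zero.
\end{theorem}

\begin{remark}
Proposition~\ref{prop:bounds} does not need (\ref{eq:tail}). It shows
that $\expect[e^{aL}]<\infty$ implies positive throughput for every
$\lambda>0$, and that $\expect[e^{aL}]=\infty$ implies zero throughput
when $\lambda\ge\nu$.
\end{remark}

\begin{remark}
For $\lambda\ge\nu$, this also decides the critical case $\mu=a$. For
example, if $\Pr[L>x]\sim cx^{-\beta}e^{-ax}$ with $c>0$, then by
(\ref{eq:moment}) below the throughput is positive for $\beta>1$ and
zero for $\beta\le1$. The case $\beta=0$ agrees with
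\cite[Remark~2]{JT09}.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:stability}]
We have
\begin{equation}\label{eq:moment}
  \expect\left[e^{aL}\right]=1+a\int_0^\infty e^{ax}\,\Pr[L>x]\,dx ,
\end{equation}
and by (\ref{eq:tail}) the integrand is $e^{(a-\mu+o(1))x}$ as
$x\to\infty$. If $\mu>a$, then $w<\infty$ by (\ref{eq:w}), and
(\ref{eq:lower}) gives positive throughput. If $\mu<a$, then
$w=\infty$, and for $\lambda\ge\nu$ the bound (\ref{eq:upper}) gives
zero throughput.
\end{IEEEproof}

\section{Concluding Remarks}\label{s:conclusion}

The times between successive departures are dependent, because long
packets stay in the system. The packet costs are independent, and they
suffice to prove the stability theorem. In particular, we never need to
know which sizes have accumulated in the buffers, or how soon the
system fills up. For protocol design, (\ref{eq:lower}) gives a
guaranteed throughput in terms of $M$, $\lambda$, $\nu$ and a single
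exponential moment of the packet size.

We have not reproved the results of \cite{JT09} on delay tails, which
the stability theorem turns out not to need. Like that theorem, our
bounds do not decide the case where $\lambda<\nu$ and $\mu<(M-1)\nu$,
to which the conjecture in \cite[Remark~3]{JT09} belongs.

\section{Proof of Lemma~\ref{lem:lists}}\label{s:lemma}

\begin{IEEEproof}
Make the two choices of users in each round by means of auxiliary
independent uniform variables. Condition on all of these and on all
packet sizes. Let $P_n$ be the pair used in round $n$, and let $I_n$ be
its location, i.e., its list and its position in that list.

The sender of round $n$, its packet, and whether the round is full are
determined by $P_1,\dots,P_{n-1}$. Under either rule, so is $I_n$, and
it differs from $I_1,\dots,I_{n-1}$. Hence, for distinct locations
$i_1,\dots,i_n$ and a Borel set $B$, the event
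\[
  \{I_1=i_1,\dots,I_n=i_n,\ (P_1,\dots,P_{n-1})\in B\}
\]
depends only on the pairs at $i_1,\dots,i_{n-1}$, and is independent of
the pair at $i_n$. Summing over $i_1,\dots,i_n$ shows that $P_n$ is a
pair of independent exponentials of mean $1$, independent of
$P_1,\dots,P_{n-1}$. Thus $\{P_n\}$ is an i.i.d.\ sequence independent
of the sizes and the auxiliary variables, as the description of rounds
in Subsection~\ref{ss:rounds} requires.
\end{IEEEproof}

\begin{thebibliography}{10}

\bibitem{Abr70}
N.~Abramson, ``The ALOHA system: Another alternative for computer
communications,'' in \emph{Proc. AFIPS Fall Joint Computer Conference},
1970, pp.~281--285.

\bibitem{AFLRS}
S.~Asmussen, P.~Fiorini, L.~Lipsky, T.~Rolski, and R.~Sheahan,
``Asymptotic behavior of total times for jobs that must start over if a
failure occurs,'' arXiv:0706.0403, 2007.

\bibitem{BB80}
S.~Bellini and F.~Borgonovo, ``On the throughput of an ALOHA channel
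with variable length packets,'' \emph{IEEE Trans. Commun.}, vol.~28,
no.~11, pp.~1932--1935, 1980.

\bibitem{Fer77}
M.~J. Ferguson, ``An approximate analysis of delay for fixed and
variable length packets in an unslotted ALOHA channel,'' \emph{IEEE
Trans. Commun.}, vol.~25, no.~7, pp.~644--654, 1977.

\bibitem{JS14}
P.~R. Jelenkovi\'c and E.~D. Skiani, ``Instability of sharing systems
in the presence of retransmissions,'' arXiv:1409.5622, 2014.

\bibitem{JT07b}
P.~R. Jelenkovi\'c and J.~Tan, ``Characterizing heavy-tailed
distributions induced by retransmissions,'' arXiv:0709.1138, 2007.

\bibitem{JT07}
P.~R. Jelenkovi\'c and J.~Tan, ``Is ALOHA causing power law delays?''
in \emph{Managing Traffic Performance in Converged Networks (Proc.
ITC-20)}. Springer, 2007.

\bibitem{JT09}
P.~R. Jelenkovi\'c and J.~Tan, ``Stability of finite population ALOHA
with variable packets,'' arXiv:0902.4481, 2009.

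\bibitem{LS20}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge
University Press, 2020.

\bibitem{Sod18}
A.~Sodre, ``Asymptotic efficiency of restart and checkpointing,''
arXiv:1802.07455, 2018.

\end{thebibliography}

\end{document}
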